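\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\aff}{aff}

\title{Sharp Bounds on the Number of Causal Regions\\ of Deep Time-to-First-Spike Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many causal regions a feedforward time-to-first-spike network with positive weights and ReLU response can have. For fixed input dimension $d\ge2$ and depth $L$, and all widths $N_1,\dots,N_L\ge 2d-2$, we prove that the maximum is of order
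\[
(N_1\cdots N_{L-1})^{2d-3}\,N_L^{d-1}.
\]
This improves both the lower bound of Singh, Mont\'ufar and Kutyniok and, for this model, the upper bound of Dold, Elbr\"achter and Petersen, and it closes the gap between them. The order does not change when arbitrary synaptic delays are allowed. We also determine the order on affine slices of the input space, and the leading constant for networks with two inputs. In particular, as soon as $(d-3)(L-1)\ge2$, spiking networks can have polynomially more linear regions than any ReLU network of the same depth and width.
\end{abstract}

\section{Introduction}

Spiking neural networks (SNNs) compute with the times at which their neurons fire. Under time-to-first-spike (TTFS) coding each neuron fires once, and only the spikes that reach it before that moment affect its firing time. These spikes form its \emph{causal set}. With positive weights and a ReLU response, the inputs that produce given causal sets throughout the network form a convex polyhedron, called a \emph{causal region}, on which the network is affine. The number of causal regions therefore plays the role that the number of activation regions plays for artificial neural networks (ANNs) with ReLU units.

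Let $R_{\max}(d,N_1,\dots,N_L)$ be the largest number of causal regions of such a network with $d$ inputs, layers of widths $N_1,\dots,N_L$, and no delays. Singh, Mont\'ufar and Kutyniok \cite{SMK} proved that $R_{\max}(d,N)=\Theta(N^{d-1})$ for fixed $d$, and asked for tighter bounds on deep networks. At constant width $N$ and even depth $L$, their construction gives $(N-1)^{L/2}$ regions. A parallel version that they describe gives order $N^{\lfloor d/2\rfloor L/2}$. Dold, Elbr\"achter and Petersen \cite{DEP} obtained the upper bound $O(N^{(4L-3)(d-1)})$ and left the remaining gap open. For $d=L=4$, for example, the two exponents are $4$ and $39$.

In this work we determine the exponent for all $d$ and $L$. In the example it is $18$, whereas a ReLU network of the same shape has $O(N^{16})$ regions.

\paragraph{Contributions}
Our results concern positive weights and the ReLU response.
\begin{enumerate}[(i)]
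\item For fixed $d\ge2$ and $L\ge1$, and all $N_1,\dots,N_{L-1}\ge2d-2$ and $N_L\ge d-1$, we prove
\[
R_{\max}(d,N_1,\dots,N_L)=\Theta\bigl((N_1\cdots N_{L-1})^{2d-3}N_L^{d-1}\bigr)
\]
(Theorem~\ref{thm:main}). The constants are explicit, and the widths need not be comparable.

\item The upper bound allows an arbitrary delay on each synapse, while the lower bound uses none. Delays, whose role was left open in \cite{SMK}, thus increase the maximum by a factor bounded in terms of $d$ and $L$ for these architectures.

\item On $n$-dimensional affine slices of the input space of a network with $N_0$ inputs, the maximum is $\Theta((N_0\cdots N_{L-1})^{2n-1}N_L^n)$. This is also sharp in $N_0$.

\item For two inputs and $L\ge2$, the maximum is $(1+o(1))\,2^{L-1}N_1\cdots N_L$ as the widths grow (Theorem~\ref{thm:two}). For constant width we also determine $\log R_{\max}$ up to an absolute constant factor, uniformly in dimension, width and depth (Corollary~\ref{cor:uniform}).
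\end{enumerate}

\paragraph{Outline}
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} fixes the model. Section~\ref{sec:geometry} develops the geometry needed to count across one layer. Section~\ref{sec:deep} proves the upper and lower bounds and compares them with those for ReLU networks. Section~\ref{sec:conclusion} lists open problems. Three auxiliary proofs are in the appendices.

\section{Related work}\label{sec:related}

\paragraph{Polyhedral geometry of ANNs}
Lower bounds for deep ReLU networks are obtained by folding many regions onto a common one \cite{MPCB,STR}, and our construction follows this principle. With $d$ inputs and $L$ layers of width $N$, these networks have $O(N^{dL})$ regions; see \cite{STR}. Mont\'ufar, Ren and Zhang \cite{MRZ} proved sharp bounds for maxout networks. As in their work, we pass to generic parameters and reduce a layer to small sets of neurons. Our reduction uses the lexicographic-minimum argument from the proof of the fractional Helly theorem \cite[Section~8.1]{Mat}. We also use the idea that a convex surface meets few cells of an arrangement, familiar from the zone theorem of Aronov, Pellegrini and Sharir \cite{APS}. Since our walls are not hyperplanes, we prove the version we need.

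\paragraph{Expressivity of SNNs}
The piecewise linear TTFS model was analyzed in \cite{SFK,NDP}, and causal pieces were proposed as a measure of expressivity in \cite{DP}. The two works closest to ours are \cite{SMK} and \cite{DEP}.

The deep upper bound in \cite[Theorem~7.1]{SMK} is $2^{O(LN^2)}$ when all layers have width at most $N$. The lower bound in \cite[Theorem~7.2]{SMK} iterates a two-layer block that folds one relative spike time. We borrow two ideas from that paper: forming a sawtooth as the difference of two convex combinations of firing times, and replacing zero weights by small positive ones. Its authors also ask whether one layer per fold suffices and whether several directions can be folded at once. Our construction does both.

The bounds of \cite{DEP} are $O(N^{(4L-3)(d-1)})$, from hyperplane arrangements, and a product of poly-Bernoulli numbers, from the nesting of causal sets. They cover signed weights and other neuron models, which we do not treat, but not general synaptic delays. They count only causal relations that lead to an output. Proposition~\ref{prop:affine} shows that this convention gives the same order of growth as ours.

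\section{TTFS SNN model}\label{sec:model}

We use the model of \cite{SMK}. Write $\sigma(t)=\max\{0,t\}$ and $[n]=\{1,\dots,n\}$.

\subsection{Spike-time dynamics}

\begin{definition}[Feedforward SNN]
An SNN of depth $L$ has layers $V_0,\dots,V_L$ of sizes $N_0,\dots,N_L$. A neuron $v\in V_\ell$ with $\ell\ge1$ has a threshold $\theta_v>0$ and, for each $u\in V_{\ell-1}$, a weight $w_{vu}>0$ and a delay $\delta_{vu}\ge0$. Given the input $(t_u)_{u\in V_0}$, its firing time $t_v$ is the unique solution $t$ of
\begin{equation}\label{eq:fire}
\sum_{u\in V_{\ell-1}}w_{vu}\,\sigma(t-t_u-\delta_{vu})=\theta_v .
\end{equation}
The left side is the \emph{potential} of $v$ at time $t$.
\end{definition}

We call $g_{vu}=t_v-t_u-\delta_{vu}$ the \emph{slack} of the synapse from $u$ to $v$. The causal set of $v$ is $S_v=\{u:g_{vu}>0\}$, which is nonempty. For nonempty $S\subseteq V_{\ell-1}$, put
\begin{equation}\label{eq:affine}
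t_v^S=\frac{\theta_v+\sum_{u\in S}w_{vu}(t_u+\delta_{vu})}{W_{v,S}},\qquad W_{v,S}=\sum_{u\in S}w_{vu}.
\end{equation}
Then $t_v=t_v^{S_v}=\min_{S\ne\emptyset}t_v^S$, by \cite[Proposition~4.1]{SMK} applied to the arrival times $t_u+\delta_{vu}$. The coefficients in \eqref{eq:affine} are nonnegative. By induction on the layer, every firing time is therefore a concave piecewise affine function of the input.

\subsection{Causal patterns}

\begin{definition}[Region counts]
The \emph{causal pattern} at an input is the tuple of all causal sets. The input is \emph{strict} if no slack vanishes. Let $R_n^{\rm del}(N_0,\dots,N_L)$ be the largest number of causal patterns that an SNN with these widths realizes on an $n$-dimensional affine subspace of $\R^{N_0}$. Let $R_n(N_0,\dots,N_L)$ be the same maximum over networks with zero delays.
\end{definition}

A common shift of all inputs preserves the pattern. Hence every pattern of a network with $d$ inputs occurs on the hyperplane $t_d=0$, and
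\[
R_{\max}(d,N_1,\dots,N_L)=R_{d-1}(d,N_1,\dots,N_L).
\]

\begin{lemma}[Stability]\label{lem:stable}
Allow zero weights, provided that every non-input neuron has a positive incoming weight.
\begin{enumerate}[(i)]
\item Firing times depend continuously on the input and the parameters. In particular, a strict input stays strict and keeps its pattern under small changes of both.
\item Any finite set of inputs can be made strict, without changing its patterns, by slightly lowering the thresholds.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:cells}.

\begin{remark}\label{rem:zero}
In lower bounds we count only patterns of strict inputs. We may then use zero weights, since by Lemma~\ref{lem:stable}(i) they can be made positive at the end. We may also use fewer neurons than a layer has: the remaining ones can duplicate an existing neuron and have zero outgoing weights.
\end{remark}

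\section{Polyhedral geometry of a TTFS layer}\label{sec:geometry}

Throughout this section $N_0>n\ge1$ and $N_1,\dots,N_L\ge n$. We fix an affine subspace $E\cong\R^n$ of the input space that is not parallel to $(1,\dots,1)$, and regard firing times as functions of $x\in E$.

\subsection{Sign cells}

\begin{definition}
For $\ell\ge1$ and $U\subseteq V_\ell$, let $\cC_\ell(U)$ be the partition of $E$ by the signs, in $\{-,0,+\}$, of all slacks $g_{vu}$ with $v\in V_1\cup\dots\cup V_{\ell-1}\cup U$. For $U\subseteq V_0$, put $\cC_0(U)=\{E\}$.

For $0\le\ell<L$ and $T\subseteq V_{\ell+1}$ with $|T|=n$, let $\cC_\ell(U,T)$ be the partition of $E\times\R^T\cong\R^{2n}$ by the signs of the same slacks together with the signs of
\[
h_{vu}(x,\tau)=\tau_v-t_u(x)-\delta_{vu},\qquad v\in T,\ u\in U .
\]
The parts of these partitions are \emph{cells}, and the functions whose signs are recorded are their \emph{defining functions}.
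\end{definition}

Thus $\cC_\ell(U,T)$ treats the firing times of the neurons in $T$ as free variables. A cell $F$ fixes the causal sets of the non-input neurons in $U$ and in the earlier layers. For a defining function $g$, let $g^F$ be the affine function obtained by substituting \eqref{eq:affine} recursively with these causal sets. The next lemma refines \cite[Proposition~5.1]{SMK} and is proved in Appendix~\ref{app:cells}.

\begin{lemma}\label{lem:cells}
Every cell $F$ is the relative interior of a polyhedron $\overline F$, on which $g=g^F$ for all defining functions $g$. Its affine hull $\aff F$ is given by the equations $g^F=0$, where $g$ ranges over the defining functions that vanish on $F$. The relative interior of every nonempty face of $\overline F$ is again a cell.
\end{lemma}

For $v\in T$, the potential of $v$ at time $\tau_v$ is
\[
\phi_v(x,\tau)=\sum_{u\in V_\ell}w_{vu}\,\sigma\bigl(h_{vu}(x,\tau)\bigr).
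\]
This is a convex function on $\R^{2n}$, because each $t_u$ is concave.

\begin{lemma}[Generic parameters]\label{lem:generic}
For almost all parameters, the following hold for all $\ell$ and $T$.
\begin{enumerate}[(i)]
\item At most $2n$ defining functions of $\cC_\ell(V_\ell,T)$ vanish at any one point.
\item We have $\inf_F\phi_v\ne\theta_v$ for every $F\in\cC_\ell(V_\ell,T)$ and $v\in T$.
\end{enumerate}
\end{lemma}

\begin{proof}
A vanishing slack belongs to a synapse that is not causal. Fix causal sets in layers $1,\dots,\ell$, and fix $2n+1$ defining functions, none of which is the slack of a causal synapse. Their affine versions have the form $a_e(x,\tau)-\delta_e$ for $2n+1$ distinct synapses $e$. The $a_e$ do not involve these delays, since \eqref{eq:affine} uses only causal synapses. A common zero therefore forces $(\delta_e)_e$ into the image of an affine map $\R^{2n}\to\R^{2n+1}$ determined by the other parameters. This image is a null set, and there are finitely many choices to consider.

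For (ii), neither the cells nor $\phi_v$ depend on $\theta_v$. Given the other parameters, only finitely many values of $\theta_v$ are excluded. The exceptional sets are semialgebraic, hence measurable, and Fubini's theorem gives both claims.
\end{proof}

\subsection{Reduction to $n$ neurons}

The quantity that we propagate through the network is
\[
X_\ell=\max\{|\cC_\ell(U)|:U\subseteq V_\ell,\ |U|=n\},\qquad X_0=1 .
\]

\begin{lemma}\label{lem:helly}
If $U\subseteq V_\ell$ and $|U|\ge n$, then $|\cC_\ell(U)|\le\binom{|U|}{n}X_\ell$.
\end{lemma}

\begin{proof}
Let $Z$ contain one point from each cell of $\cC_\ell(U)$. For $z\in Z$ and $u\in U$, let $K_u(z)$ be the convex hull of the points of $Z$ that lie in the same cell of $\cC_\ell(\{u\})$ as $z$. By Lemma~\ref{lem:cells}, it is a compact subset of that cell. Let $p(z)$ be the lexicographically smallest point of $\bigcap_{u\in U}K_u(z)$. It lies in the same cell of $\cC_\ell(U)$ as $z$, so $p$ is injective.

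The points lexicographically smaller than $p(z)$ form a convex set $H$ disjoint from $\bigcap_uK_u(z)$. By Helly's theorem, some $n+1$ of the sets $H$ and $K_u(z)$ have empty intersection. One of them is $H$, since all the others contain $z$. Hence $p(z)$ is the lexicographically smallest point of $\bigcap_{u\in U'}K_u(z)$ for some $U'\subseteq U$ of size $n$. It is thus determined by $U'$ and by the cell of $\cC_\ell(U')$ that contains $z$.
\end{proof}

\subsection{Cells on a threshold surface}

The true firing times satisfy $\phi_v=\theta_v$. Convexity of $\phi_v$ lets us describe the cells that meet this surface using $2n-1$ presynaptic neurons at a time, although the ambient dimension is $2n$.

\begin{lemma}\label{lem:zone}
Assume the conclusions of Lemma~\ref{lem:generic}. Let $T\subseteq V_{\ell+1}$ have size $n$, and put $k=\min\{N_\ell,2n-1\}$. Then
\[
|\cC_{\ell+1}(T)|\le2\cdot9^n\sum_{U\subseteq V_\ell,\ |U|=k}|\cC_\ell(U,T)| .
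\]
\end{lemma}

\begin{proof}
Fix $v\in T$. Write $\phi=\phi_v$, $\theta=\theta_v$, $\Gamma=\{\phi=\theta\}$ and $\cC=\cC_\ell(V_\ell,T)$. The map $x\mapsto(x,(t_{v'}(x))_{v'\in T})$ takes values in $\Gamma$, and it sends distinct cells of $\cC_{\ell+1}(T)$ into distinct cells of $\cC$. It suffices to count the cells of $\cC$ that meet $\Gamma$.

\emph{Step 1: minimal cells.}
Call a cell \emph{minimal} if it meets $\Gamma$ and its relative boundary does not. By Lemma~\ref{lem:cells}, the closure of every cell $F$ that meets $\Gamma$ contains a minimal cell $G$. The signs on $F$ and $G$ can differ only for functions that vanish on $G$. By Lemma~\ref{lem:generic}(i), each $G$ accounts for at most $3^{2n}$ cells $F$. By Lemma~\ref{lem:generic}(ii), a minimal cell is not a point.

\emph{Step 2: at most two minimal cells have a given affine hull $A$.}
Let $G$ be minimal with $\aff G=A$. If $A$ is a line, then $\phi$ takes a value below $\theta$ on $A$, by Lemma~\ref{lem:generic}(ii). By convexity $A\cap\Gamma$ has at most two points, and the claim follows.

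Suppose that $\dim A\ge2$. We first check that $\overline G$ contains no line. Along such a line each defining function would be affine without a change of sign, and hence constant. The first-layer slacks, or the functions $h_{vu}$ if $\ell=0$, would then force all differences of input times to be constant. By the choice of $E$, the point $x$ would be constant, and then so would $\tau$. This is impossible.

A polyhedron of dimension at least two that contains no line has connected relative boundary, since its vertex-edge graph is connected and meets every nonempty face. It is also the convex hull of that boundary, as is every closed convex set other than an affine subspace or a half of one \cite[Theorem~18.4]{Roc}. Since $G$ is minimal, $\phi-\theta$ has a constant nonzero sign on the relative boundary. A negative sign would give $\phi<\theta$ on $G$ by convexity, so the sign is positive. The convex set $A\cap\{\phi\le\theta\}$ now meets $G$ and avoids its relative boundary. It is therefore contained in $G$, and no other cell in $A$ meets $\Gamma$.

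\emph{Step 3: counting the affine hulls.}
Let $G$ be minimal. Since $\dim G\ge1$, Lemma~\ref{lem:cells} shows that $\aff G$ is given by at most $2n-1$ equations $g^G=0$, with $g$ vanishing on $G$. Each defining function involves at most one neuron of $V_\ell$. Choose $U$ of size $k$ that contains all neurons of $V_\ell$ involved in these equations, and let $F\in\cC_\ell(U,T)$ be the cell containing $G$. The selected functions vanish on $F$ and satisfy $g^F=g^G$. Hence $\aff F=\aff G$, and there are at most $\sum_U|\cC_\ell(U,T)|$ affine hulls of minimal cells.
\end{proof}

\section{Causal region complexity for deep SNNs}\label{sec:deep}

We prove matching bounds on slices of any dimension $n$, and then refine them for two inputs.

\subsection{Upper bounds}

The bounds in \cite{SMK,DEP} multiply the number of all regions after one layer by the largest number of parts into which the next layer can cut a region. We use $X_\ell$ in its place, and count a complete layer only once, at the end.

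\begin{theorem}\label{thm:upper}
If $N_0>n\ge1$ and $N_1,\dots,N_L\ge n$, then
\[
R_n^{\rm del}(N_0,\dots,N_L)\le\binom{N_L}{n}\prod_{\ell=0}^{L-1}\bigl(2^{14n}N_\ell^{2n-1}\bigr).
\]
\end{theorem}

\begin{proof}
Take a network and a subspace $E$ attaining the maximum, and choose one input for each pattern. By Lemma~\ref{lem:stable}, we can make these inputs strict, tilt $E$ so that it is not parallel to $(1,\dots,1)$, and then perturb the parameters so that Lemma~\ref{lem:generic} applies. No pattern is lost.

Fix $T$ and $U$ as in Lemma~\ref{lem:zone}. A family of $q$ affine functions on $\R^r$ has at most $\sum_{i\le r}2^i\binom qi$ sign vectors. This follows from the usual recursion $a(q,r)\le a(q-1,r)+2a(q-1,r-1)$ for the largest number $a(q,r)$ of faces of an arrangement. Over a cell of $\cC_\ell(U)$, the at most $2n^2$ functions $h_{vu}$ are affine. Together with Lemma~\ref{lem:helly}, this gives
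\[
|\cC_\ell(U,T)|\le|\cC_\ell(U)|\sum_{i=0}^{2n}2^i\binom{2n^2}{i}
\le\binom{2n-1}{n}X_\ell\,(2en)^{2n}\le4^{n-1}(2en)^{2n}X_\ell .
\]
There are $\binom{N_\ell}{k}\le(eN_\ell/n)^{2n-1}$ choices of $U$. Lemma~\ref{lem:zone} yields
\[
X_{\ell+1}\le\frac{n}{2e}\,(144e^4)^nN_\ell^{2n-1}X_\ell\le2^{14n}N_\ell^{2n-1}X_\ell .
\]
Finally, the number of patterns is at most $|\cC_L(V_L)|\le\binom{N_L}{n}X_L$, again by Lemma~\ref{lem:helly}.
\end{proof}

\subsection{Lower bounds}

In this subsection all delays are zero, and we use the conventions of Remark~\ref{rem:zero}.

\paragraph{Idea of the ladder construction}
We divide each layer into \emph{signal neurons} and a \emph{ladder} of $J$ neurons that fire at equally spaced times. A neuron in the next layer is driven by a combination of the signal neurons. Its causal set changes whenever its firing time passes a rung of the ladder, so $m$ such neurons create $mJ$ breakpoints. We use these breakpoints to fold $n-1$ directions, each on the order of $mJ$ times. The remaining direction carries the next ladder and is folded at least $J$ times. A layer of width $N$ thus contributes order $N^{n-1}$ through its signal neurons and order $N^n$ through its ladder.

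We build the network from the last layer to the first, using the following intermediate objects.

\begin{definition}[Driven network]
A \emph{driven neuron} with $J$ rungs has a direction $a\in[n]$, an offset $b\in\R$, and rung weights $\omega_1,\dots,\omega_J\ge0$. At the input $\xi\in\R^n$ it fires at the unique solution $\tau$ of
\begin{equation}\label{eq:driven}
\tau+\sum_{j=1}^J\omega_j\,\sigma(\tau-j)=\xi_a+b .
\end{equation}
Its slacks are $\tau-j$ for $j\in[J]$, and its causal set is $\{j\in[J]:j<\tau\}$. A \emph{driven network} is a layer of driven neurons followed by any number of ordinary layers. Let $D(J;N_1,\dots,N_L)$ be the largest number of patterns at strict inputs of a driven network with $J$ rungs and these widths.
\end{definition}

\begin{lemma}[Last layer]\label{lem:last}
If $N\ge n$, then $D(J;N)\ge(J\lfloor N/n\rfloor)^n$.
\end{lemma}

\begin{proof}
Put $m=\lfloor N/n\rfloor$. In each direction take $m$ neurons with zero rung weights and offsets $r/m$, $r\in[m]$. The causal sets in direction $a$ change at the $mJ$ distinct values $\xi_a=j-r/m$. The open boxes of the resulting grid have $(mJ+1)^n$ distinct patterns.
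\end{proof}

Let $Z$ be a finite set of strict inputs of a driven network $\Psi$. By continuity there is $\varepsilon_0\in(0,1)$ such that these inputs stay strict and keep their patterns when \eqref{eq:driven} is replaced by
\begin{equation}\label{eq:perturbed}
\gamma_a\tau+\sum_{j=1}^J\omega_j\,\sigma(\tau-\kappa j)=\xi_a+b ,
\end{equation}
for any $\kappa,\gamma_1,\dots,\gamma_n\in[1-\varepsilon_0,1+\varepsilon_0]$. We call $\varepsilon_0$ a \emph{tolerance} of $(\Psi,Z)$. The next lemma places small copies of $\Psi$ at many points, using one set of parameters.

\begin{lemma}[Gluing]\label{lem:glue}
Let $\Psi$ have $J$ rungs, and let $\varepsilon_0$ be a tolerance of $(\Psi,Z)$. Consider a layer consisting of signal neurons $u$, with firing times $t_u(\xi)$ for $\xi\in\R^n$, and $J$ ladder neurons, whose firing times also depend on a parameter $\lambda>0$. Given $y\colon\R^n\to\R$ and numbers $\alpha_{au}\ge0$ and $c_a>0$, define
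\[
\Xi_a(\xi)=c_a-\sum_u\alpha_{au}\,\sigma\bigl(y(\xi)-t_u(\xi)\bigr),\qquad a\in[n].
\]
Let $X$ be a nonempty finite set of zeros of $\Xi=(\Xi_1,\dots,\Xi_n)$. Suppose that the following hold at each $x\in X$.
\begin{enumerate}[(a)]
\item The functions $y$ and $t_u$ are affine near $x$, we have $t_u(x)\ne y(x)$ for all $u$, and the Jacobian $\Xi'(x)$ is invertible.
\item For $\xi$ near $x$ and small $\lambda$, ladder neuron $j$ fires at $y(\xi)+\lambda\kappa(x)j$.
\item The numbers $\kappa(x)$ and $\gamma_a(x)=\sum_{u:\,t_u(x)<y(x)}\alpha_{au}$ are within $\varepsilon_0$ of $1$.
\end{enumerate}
Then, for all small $\lambda$, one can append ordinary layers with the widths of $\Psi$ such that the following holds at every point
\[
\xi=x+\lambda\,\Xi'(x)^{-1}z,\qquad x\in X,\ z\in Z .
\]
No slack of an appended neuron vanishes. The causal signal neurons of each neuron in the first appended layer are those with $t_u(x)<y(x)$. All other causal relations of the appended neurons are those of $\Psi$ at $z$, with ladder neuron $j$ in place of rung $j$.
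\end{lemma}

\begin{proof}
Replace each driven neuron $(a,b,\omega)$ of $\Psi$ by an ordinary neuron with weights $\alpha_{au}$ on the signal neurons, weights $\omega_j$ on the ladder, and threshold $c_a+\lambda b$. This threshold is positive for small $\lambda$, and some weight is positive by (c). In the later layers of $\Psi$, multiply all thresholds by $\lambda$.

Fix $x$ and $z$. By (a), $\Xi(\xi)=\lambda z$ for small $\lambda$. For $\tau$ in a fixed bounded interval and small $\lambda$, the time $y(\xi)+\lambda\tau$ comes strictly after the signal spikes with $t_u(x)<y(x)$, and strictly before the others. The potential of the new neuron at this time is
\[
c_a-\lambda z_a+\lambda\gamma_a(x)\tau+\lambda\sum_j\omega_j\,\sigma(\tau-\kappa(x)j).
\]
The neuron therefore fires at $y(\xi)+\lambda\tau$, where $\tau$ solves \eqref{eq:perturbed} at the input $z$. Equation \eqref{eq:fire} with zero delays is invariant under a common shift of times and under a common scaling of times and thresholds. Hence every later neuron also fires at $y(\xi)$ plus $\lambda$ times its firing time in the perturbed network. Condition (c) gives the claim. Since $X$ and $Z$ are finite, one $\lambda$ serves all points.
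\end{proof}

To produce many zeros of $\Xi$, we use one-dimensional building blocks. A \emph{fold} consists of driven neurons with a common direction, whose coordinate we denote by $s$, two convex combinations $A^+(s)$ and $A^-(s)$ of their firing times, and a level $c\in\R$. A \emph{crossing} is a strict input $s$ at which $A^+-A^-$ equals $c$ and has nonzero slope.

Distinct crossings have distinct patterns. Indeed, the firing times increase with $s$, so each pattern occupies an interval, and $A^+-A^-$ is affine on that interval.

\begin{lemma}[Folds]\label{lem:folds}
Consider driven neurons with $J$ rungs.
\begin{enumerate}[(i)]
\item Let $1\le p\le q\le J$ be integers and let $\varepsilon>0$. There is a fold with two neurons $\tau_\pm$, rung weights at most $2\varepsilon$, $A^\pm=\tau_\pm$ and $c=\frac12$, such that the inputs with $\tau_-=j\pm\frac14$, $p\le j\le q$, are crossings.
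\item Let $p\in[J]$ and $m\ge2$. There is a fold with at most $m$ neurons that has at least $pm/2$ crossings at which all its neurons fire by time $p+\frac14$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put
\[
G_-(\tau)=\tau+2\varepsilon\sum_{j=p}^q\sigma(\tau-j),\qquad G_+(\tau)=G_-(\tau)-\varepsilon\,\sigma(\tau-p),
\]
and define the two neurons by $G_-(\tau_-)=s$ and $G_+(\tau_+)=s+\frac12+\frac\varepsilon4$. The function $G_+(\tau+\frac12)-G_-(\tau)$ equals $\frac12$ at $\tau=p-\frac12$. From there to $q+\frac12$, its slope alternates between $\varepsilon$ and $-\varepsilon$ on intervals of length $\frac12$. Thus
\[
G_+(\tau+\tfrac12)-G_-(\tau)=\tfrac12+\varepsilon\bigl(\tfrac12-|\tau-j|\bigr)
\qquad\text{if }|\tau-j|\le\tfrac12,\ p\le j\le q .
\]
If $\tau_-=j\pm\frac14$, it follows that $\tau_+=\tau_-+\frac12$. Neither time is an integer. Moreover $G_+'(\tau_+)-G_-'(\tau_-)=\mp\varepsilon$, so $\tau_+$ and $\tau_-$ have different slopes in $s$.

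(ii) For $m=2$, apply (i) to the rungs $1,\dots,p$ and discard the last crossing. This leaves $2p-1\ge p$ crossings, all with $\tau_+\le p+\frac14$.

For $m\ge3$, put $k=\lfloor(m-1)/2\rfloor$ and $\eta=1/(8k)$. Let $f$ be the inverse of $\tau\mapsto\tau+\sum_{j\le p}\sigma(\tau-j)$. It is strictly increasing, concave and $1$-Lipschitz. Its breakpoints $s_j=f^{-1}(j)$, $j\in[p]$, are at least $2$ apart, and its slope drops by some $\beta_j>0$ at $s_j$. Take the driven neurons $\tau_r=f(s+r\eta)$, $0\le r\le2k$, and set
\[
A^+=\frac1k\sum_{i=1}^k\tau_{2i-1},\qquad A^-=\frac1{2k}\sum_{i=1}^k(\tau_{2i-2}+\tau_{2i}).
\]
Taking second differences of $f$ gives
\[
A^+-A^-=\frac1{2k}\sum_{j=1}^p\sum_{i=1}^k\beta_j\,\sigma\bigl(\eta-|s+(2i-1)\eta-s_j|\bigr).
\]
This is a sum of $kp$ hat functions whose supports have disjoint interiors. A level $c>0$ below all their peaks is attained with nonzero slope at $2kp\ge pm/2$ points. At a point belonging to $s_j$, the number $s_j-s$ lies in $(0,\frac14)$ and is not a multiple of $\eta$. Hence $0<|\tau_r-j|<\frac14$ for all $r$, which gives both strictness and the bound on the firing times.
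\end{proof}

\begin{lemma}[Hidden layer]\label{lem:hidden}
Let $m\ge2$, $J,J'\ge1$ and $N\ge(n-1)m+1+J'$. Then
\[
D(J;N,N_2,\dots,N_L)\ge J^n(m/4)^{n-1}\,D(J';N_2,\dots,N_L).
\]
For $n=1$, the factor $J$ can be replaced by $2J$.
\end{lemma}

\begin{proof}
Let $\Psi$ attain $D(J';N_2,\dots,N_L)$, let $Z$ contain one strict input for each of the patterns counted, and let $\varepsilon_0$ be a tolerance. Put $p=\lceil J/2\rceil$.

In each direction $a<n$, place the fold of Lemma~\ref{lem:folds}(ii), with combinations $A^\pm$ and level $c$. We use at least $Jm/4$ of its crossings, at which its neurons fire by time $p+\frac14$. In direction $n$, consider the pair $\tau_\pm$ of Lemma~\ref{lem:folds}(i) on the rungs $p,\dots,J$, with $\varepsilon=\varepsilon_0/(2J)$. After discarding its first crossing, we keep $2(J-p)+1\ge J$ crossings, all with $\tau_+\ge p+\frac34$.

The signal neurons are $\tau_-$ and the neurons in the directions $a<n$. The ladder consists of $J'$ copies of $\tau_+$, where the offset of copy $j$ is increased by $\lambda j$. This uses at most $N$ neurons. Put $y(\xi)=\tau_+(\xi_n)$. Whenever each coordinate of $\xi$ is one of the chosen crossings, all signal neurons fire strictly before $y$.

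For small $\rho>0$, define convex combinations of the signal times by
\[
B_n=\bigl(1-(n-1)\rho\bigr)\tau_-(\xi_n)+\rho\sum_{a<n}A^-(\xi_a),\qquad
B_a=B_n+\rho\,(A^+-A^-)(\xi_a)\quad(a<n).
\]
Let $\alpha_{au}$ be the coefficients of $B_a$. Put $c_n=\frac12$ and $c_a=\frac12-\rho c>0$ for $a<n$. Near a tuple of chosen crossings we have $\Xi_a=c_a+B_a-y$, so
\begin{align*}
\Xi_a-\Xi_n&=\rho\bigl((A^+-A^-)(\xi_a)-c\bigr)\qquad(a<n),\\
\Xi_n&=\tfrac12+\tau_-(\xi_n)-\tau_+(\xi_n)+\rho\sum_{a<n}\bigl(A^-(\xi_a)-\tau_-(\xi_n)\bigr).
\end{align*}
The first $n-1$ expressions vanish when $\xi_1,\dots,\xi_{n-1}$ are crossings. For $\rho=0$, the last one has a simple zero in $\xi_n$ at each crossing of the pair. For small $\rho>0$ it still has a simple zero nearby. At that zero the input is strict, the pattern is unchanged, and the signal neurons still fire before $y$. The Jacobian of the displayed system is triangular with nonzero diagonal.

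Fix such a $\rho$. We obtain a set $X$ of at least $J(Jm/4)^{n-1}$ zeros that satisfy condition (a) of Lemma~\ref{lem:glue}. Ladder neuron $j$ fires at $\tau_+(\xi_n+\lambda j)$, so (b) holds with
\[
\kappa(x)=\tau_+'(x_n)\in[(1+2J\varepsilon)^{-1},1].
\]
Since $\gamma_a(x)=1$, condition (c) holds as well.

Lemma~\ref{lem:glue} now gives $|X||Z|$ strict inputs. For small $\lambda$ the ladder neurons have the causal set of $\tau_+$ at $x$, so the first-layer pattern determines $x$. The later layers determine $z$. Hence all these patterns are distinct.

If $n=1$, there are no directions $a<n$. We may then use the pair on all rungs $1,\dots,J$ and keep all $2J$ crossings.
\end{proof}

It remains to supply the first ladder and the first signals from the input layer.

\begin{lemma}[Input layer]\label{lem:input}
If $m,J\ge1$ and $N_0\ge(n-1)m+1+J$, then
\[
R_n(N_0,N_1,\dots,N_L)\ge m^{n-1}D(J;N_1,\dots,N_L).
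\]
\end{lemma}

\begin{proof}
Choose $\Psi$ attaining $D(J;N_1,\dots,N_L)$, with $Z$ and $\varepsilon_0$ as before. Let the ladder inputs fire at times $\lambda j$, and let the signal inputs be
\[
t_*=-\xi_n,\qquad t_{i,r}=r-\xi_i\quad(i<n,\ 0\le r<m).
\]
These formulas parametrize an $n$-dimensional affine subspace. Put $y=0$ and take a small $\varepsilon>0$. Let $\alpha_n$ give weight $1$ to $t_*$ and weight $2\varepsilon$ to every $t_{i,r}$. For $a<n$, obtain $\alpha_a$ from $\alpha_n$ by adding $\varepsilon$ to the weight of $t_{a,0}$ and $2(-1)^r\varepsilon$ to the weight of $t_{a,r}$ for $r\ge1$. All weights are nonnegative. With $c_n=1$ and $c_a=1+\varepsilon/2$ for $a<n$, we get
\begin{align*}
\Xi_a-\Xi_n&=\varepsilon\Bigl(\tfrac12-\sigma(\xi_a)-2\sum_{r=1}^{m-1}(-1)^r\sigma(\xi_a-r)\Bigr)\qquad(a<n),\\
\Xi_n&=1-\sigma(\xi_n)-2\varepsilon\sum_{i,r}\sigma(\xi_i-r).
\end{align*}
The first expression has simple zeros at $\xi_a=\frac12,\frac32,\dots,m-\frac12$. For small $\varepsilon$, each choice of these $n-1$ coordinates determines a value $\xi_n>0$ with $\Xi_n=0$. At the resulting $m^{n-1}$ points no signal time is zero, and the displayed system has an invertible triangular Jacobian. Also $\kappa=1$, and $\gamma_a\to1$ as $\varepsilon\to0$. Hence Lemma~\ref{lem:glue} applies for small $\varepsilon$.

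The sets $\{u:t_u(x)<0\}$ differ for different zeros $x$, so the $m^{n-1}|Z|$ patterns are distinct. By Remark~\ref{rem:zero}, all weights can be made positive.
\end{proof}

\begin{theorem}\label{thm:lower}
If $N_0>n\ge1$, $N_1,\dots,N_{L-1}\ge2n$ and $N_L\ge n$, then
\[
R_n(N_0,\dots,N_L)\ge\Bigl\lfloor\frac{N_L}{n}\Bigr\rfloor^n\;\prod_{\ell=0}^{L-1}\Bigl(\frac{N_\ell}{4n}\Bigr)^{2n-1}.
\]
\end{theorem}

\begin{proof}
Let $m_\ell$ and $J_\ell$, $0\le\ell<L$, be positive integers with $(n-1)m_\ell+1+J_\ell\le N_\ell$, and with $m_\ell\ge2$ for $\ell\ge1$. Lemma~\ref{lem:input}, followed by $L-1$ applications of Lemma~\ref{lem:hidden} and then Lemma~\ref{lem:last}, gives
\begin{equation}\label{eq:general}
R_n(N_0,\dots,N_L)\ge\Bigl\lfloor\frac{N_L}{n}\Bigr\rfloor^nJ_0^n\,m_0^{n-1}\prod_{\ell=1}^{L-1}J_\ell^n\Bigl(\frac{m_\ell}{4}\Bigr)^{n-1}.
\end{equation}
If $N_\ell>2n$, take $J_\ell=m_\ell=\lceil N_\ell/(2n)\rceil\ge2$. This is admissible because $N_\ell\ge2n(m_\ell-1)+1\ge nm_\ell+1$. If $N_\ell\le2n$, take $J_\ell=1$, with $m_\ell=1$ for $\ell=0$ and $m_\ell=2$ for $\ell\ge1$. In all cases $J_\ell,m_\ell\ge N_\ell/(2n)$. The factor of layer $\ell<L$ in \eqref{eq:general} is therefore at least
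\[
4^{1-n}\bigl(N_\ell/(2n)\bigr)^{2n-1}\ge\bigl(N_\ell/(4n)\bigr)^{2n-1}.\qedhere
\]
\end{proof}

\begin{example}[$d=3$, $L=2$]
Here $n=2$. Give half of the first layer to the ladder and half to the signal neurons. The curves $\Xi_1=0$ and $\Xi_2=0$ then cross on the order of $N_1$ times. Along each curve, the second layer creates a bundle of causal boundaries, one for each pair of a ladder neuron and a second-layer neuron of that direction. At every crossing the two bundles form a grid. The total is of order $N_1(N_1N_2)^2=N_1^3N_2^2$.
\end{example}

Since $R_n\le R_n^{\rm del}$, Theorems~\ref{thm:upper} and~\ref{thm:lower} together give our main result.

\begin{theorem}\label{thm:main}
Fix $n,L\ge1$. For $N_0>n$, $N_1,\dots,N_{L-1}\ge2n$ and $N_L\ge n$, both $R_n$ and $R_n^{\rm del}$ are
\[
\Theta\bigl((N_0\cdots N_{L-1})^{2n-1}N_L^n\bigr),
\]
with constants depending only on $n$ and $L$. In particular, for fixed $d\ge2$ and $L$, and for $N_1,\dots,N_{L-1}\ge2d-2$ and $N_L\ge d-1$,
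\[
R_{\max}(d,N_1,\dots,N_L)=\Theta\bigl((N_1\cdots N_{L-1})^{2d-3}N_L^{d-1}\bigr),
\]
and the same holds when arbitrary delays are allowed.
\end{theorem}

\subsection{Deep SNNs with two inputs}

The construction in \cite[Theorem~7.2]{SMK} uses two inputs. In this case we can also identify the leading constant.

\begin{theorem}\label{thm:two}
For $L\ge2$ and $N_1,\dots,N_L\ge2$,
\[
2^{L-1}N_L\prod_{\ell=1}^{L-1}(N_\ell-1)\;\le\;R_{\max}(2,N_1,\dots,N_L)\;\le\;2^{L-1}\prod_{\ell=1}^{L}(N_\ell+1).
\]
\end{theorem}

\begin{proof}
For the lower bound, apply Lemmas~\ref{lem:input}, \ref{lem:hidden} and~\ref{lem:last} with $n=1$, $J_0=1$ and $J_\ell=N_\ell-1$, using the factor $2J$ in Lemma~\ref{lem:hidden}.

For the upper bound, take the inputs $(0,x)$ with $x\in\R$. Let $p_u$ be the number of breakpoints of $t_u$. For a synapse from $u$ to $v$, consider the open set $I_{vu}=\{x:t_v>t_u\}$. Let $b_{vu}$ be its number of boundary points, and let $i_{vu}$ be the number of breakpoints of $t_u$ inside it. Put $q_v=\sum_u(b_{vu}+i_{vu})$.

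Away from the boundary points, the causal set of $v$ is locally constant, so \eqref{eq:affine} gives $p_v\le q_v$. By Lemma~\ref{lem:stable} it suffices to count patterns of strict inputs. Each occurs on an open interval, so there are at most $1+\sum_vq_v$ of them.

On each of the $p_u+1$ closed linear pieces of $t_u$, the function $t_v-t_u$ is concave, so $I_{vu}$ meets the piece in an interval. Thus $I_{vu}$ has at most $p_u+1-i_{vu}$ components, and
\begin{equation}\label{eq:edge}
b_{vu}+i_{vu}\le2(p_u+1).
\end{equation}

We need better estimates in the first two layers. For $u\in V_1$, both sets $I_{u1}$ and $I_{u2}$ are half-lines, so $q_u=2$. The function $t_u$ has three pieces, and the right one is $x\ge a_u\coloneqq\theta_u/w_{u1}$, where $t_u=a_u$. On this piece the second input contributes nothing up to time $t_u$. Hence $\sigma(t_u-t_{u'})=\sigma(a_u-a_{u'})$ for all $u'\in V_1$, and the potential of any $v\in V_2$ at time $t_u$ is constant there. The piece is therefore contained in $I_{vu}$ or disjoint from it. By symmetry the same holds for the left piece. If two, one or none of the outer pieces lie in $I_{vu}$, then $I_{vu}$ is respectively the whole line, a half-line, or a possibly empty interval inside the middle piece. In each case $b_{vu}+i_{vu}\le2$.

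Writing $q_\ell=\max_{v\in V_\ell}q_v$ and using \eqref{eq:edge}, we have
\[
q_1=2,\qquad q_2\le2N_1,\qquad q_{\ell+1}\le2N_\ell(q_\ell+1).
\]
Put $Q_\ell=2^{\ell-1}\prod_{i=1}^{\ell-1}(N_i+1)$. Induction on $\ell\ge2$ gives $q_\ell+1\le Q_\ell$ and $1+\sum_{i=1}^{\ell-1}N_iq_i\le Q_\ell$. The number of patterns is therefore at most $(N_L+1)Q_L$.
\end{proof}

\subsection{Interpretation}

Different causal patterns can give the same affine map. The following proposition, proved in Appendix~\ref{app:affine}, shows that this does not affect the order of growth.

\begin{proposition}\label{prop:affine}
There is an SNN with zero delays and widths $N_0,N_1+1,\dots,N_L+1$ such that the sum of its output times has at least $R_n(N_0,\dots,N_L)$ distinct affine pieces on some $n$-dimensional affine subspace.
\end{proposition}

The number of causal pieces in the sense of \cite{DP,DEP} lies between the number of distinct affine pieces and the number of causal patterns. For fixed $d\ge2$ and $L$, and constant width $N\to\infty$, all three maxima are thus of order
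\[
N^{(2d-3)(L-1)+d-1}=N^{dL}\cdot N^{(d-3)(L-1)-1}.
\]
ReLU networks of this shape have $O(N^{dL})$ regions. At depth one the SNN is behind by a factor of order $N$, as observed in \cite{SMK}. Each further layer changes the difference of the exponents by $d-3$, and the SNN is ahead whenever $(d-3)(L-1)\ge2$.

A separation also appears when the input dimension grows with the width.

\begin{corollary}\label{cor:uniform}
For all $d,N\ge2$ and $L\ge1$, with $L$ layers of width $N$,
\[
\log R_{\max}(d,N,\dots,N)=\Theta\bigl((d+L\min\{d,N\})\log N\bigr),
\]
where the constants are absolute.
\end{corollary}

\begin{proof}
For $d\le N$, the upper bound follows from Theorem~\ref{thm:upper}. For $d>N$, we count as in \cite[Lemma~4.5]{DEP}. The causal sets of layer $\ell$ are determined by sorting its neurons by firing time and recording, for each presynaptic neuron, how many of them it precedes. This leaves at most $N!\,(N+1)^{N_{\ell-1}}$ possibilities per layer.

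For the lower bound, the first layer alone can realize $(N+1)^d-N^d\ge N^{d-1}$ patterns \cite[Proposition~6.4]{SMK}. If $N\ge8$, apply \eqref{eq:general} with $n=\min\{d-1,\lfloor N/8\rfloor\}$ and $m_0=J_0=1$, and with $m_\ell=4$ and $J_\ell=\lceil N/2\rceil$ for $\ell\ge1$. This gives $R_{\max}\ge(N/2)^{n(L-1)}$. If $N<8$, Theorem~\ref{thm:two} gives $R_{\max}\ge2^{L-1}$, which is trivial for $L=1$. Thus $\log R_{\max}$ is at least a constant multiple of both $d\log N$ and $(L-1)\min\{d,N\}\log N$.
\end{proof}

For $d=N$ the maximum is $N^{\Theta(NL)}$, whereas a ReLU network has at most $2^{NL}$ activation patterns. The combinatorial bound $(N+1)^{2NL}$ of \cite[Theorem~4.6]{DEP} is therefore sharp up to the constant in the exponent. The lower bound given there is $2^{\Omega(NL)}$.

\section{Conclusion}\label{sec:conclusion}

We determined the order of the maximal number of causal regions of positive-weight TTFS networks at every fixed depth and input dimension, for all widths at least $2d-2$. Each hidden layer contributes the power $2d-3$ of its width. In the construction, the power $d-2$ comes from folding within the layer, and the power $d-1$ comes from the boundaries that its spikes create in the next layer. The upper bound rests on the concavity of firing times, which persists under delays.

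\paragraph{Future work}
The constants in Theorems~\ref{thm:upper} and~\ref{thm:lower} differ by a factor $(2n)^{O(nL)}$, and we have not found the leading constant for $d\ge3$. For hidden layers narrower than $2d-2$, Theorem~\ref{thm:lower} can be applied with a smaller $n$, but we do not know the exact order. Our construction uses different weights within a layer, so it does not address the question of \cite{SMK} about deep networks with shared weights. Finally, concavity fails for signed weights, and it remains open whether inhibition increases the exponent.

\appendix

\section{Supplementary details on causal patterns and cells}\label{app:cells}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
(i) The potential is jointly continuous in time, the presynaptic firing times and the parameters. It is strictly below the threshold before $t_v$ and strictly above it afterwards. Hence $t_v$ is continuous in these data, and the claim follows by induction on the layer.

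(ii) Lower the thresholds in layer $L$ slightly. At each of the given inputs, every firing time in that layer decreases strictly, by as little as we wish. The zero slacks of that layer become negative and the others keep their signs, so no causal set changes. Repeat in layers $L-1,\dots,1$, each time by an amount small enough to preserve the signs of all slacks that are already nonzero.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cells}]
Let $s_g$ be the sign of $g$ on $F$. Let $Q$ be the set of points at which every defining function $g$ has sign $s_g$ or $0$. Define $Q'$ in the same way with $g^F$ in place of $g$, so that $Q'$ is a polyhedron. We claim that $Q=Q'$ and that $g=g^F$ on this set.

Take a point in $Q$ or in $Q'$. Let $v$ be a neuron whose slacks are recorded, and let $S$ be its causal set on $F$. Assume inductively that its presynaptic firing times agree with their affine versions at this point. Put $t=t_v$ if the point is in $Q$, and $t=t_v^S$ otherwise. In either case $t-t_u-\delta_{vu}$ is nonnegative for $u\in S$ and nonpositive for $u\notin S$. Hence
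\[
\sum_uw_{vu}\,\sigma(t-t_u-\delta_{vu})=\sum_{u\in S}w_{vu}(t-t_u-\delta_{vu}).
\]
By the choice of $t$, one side equals $\theta_v$. So both do, and $t_v=t_v^S$. This proves the claim for the slacks, and then also for the functions $h_{vu}$.

It follows that $F$ is the nonempty subset of $\{g^F=0\text{ whenever }s_g=0\}$ on which all remaining inequalities of $Q'$ are strict. Thus $F$ is the relative interior of $Q'$ and has the stated affine hull. The relative interiors of the nonempty faces of $Q'$ are the nonempty sets on which a prescribed collection of these inequalities is tight and the others are strict. Each such set is an entire cell, because every point with the corresponding signs belongs to $Q$.
\end{proof}

\section{Supplementary details on affine pieces}\label{app:affine}

\begin{proof}[Proof of Proposition~\ref{prop:affine}]
Take a network and a subspace $E$ attaining $R_n(N_0,\dots,N_L)$. By Lemma~\ref{lem:stable}, we may choose one strict input for each pattern. For $\ell=1,\dots,L$ in turn, add a neuron to layer $\ell$, with positive incoming weights and zero weights to the original neurons. Give it so large a threshold that, at every chosen input, it fires after all neurons of layer $\ell-1$ and after all original neurons of the network. The chosen inputs remain strict and have distinct patterns. Now perturb the weights so that they are positive and so that, for each $v$, the sums $W_{v,S}$ are pairwise distinct.

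For one of these patterns $\mathbf S$, recursive substitution of \eqref{eq:affine} expresses the sum of the outputs as a function $f^{\mathbf S}$ that is jointly affine in the inputs and the thresholds. The coefficient of $\theta_v$ is $\mu_v/W_{v,S_v}$, where
\[
\mu_v=1\quad(v\in V_L),\qquad
\mu_u=\sum_{v:\,u\in S_v}\mu_v\frac{w_{vu}}{W_{v,S_v}}\quad(u\notin V_L).
\]
Every $\mu_u$ is positive, because each $u\notin V_L$ is causal for the neuron added to the next layer.

Given two of the patterns, take the last layer in which they differ, and a neuron $v$ of that layer whose two causal sets differ. The value $\mu_v$ is the same for both patterns, while $W_{v,S_v}$ is not. Hence the coefficients of $\theta_v$ differ. After a small generic change of the thresholds, the functions $f^{\mathbf S}$ therefore take pairwise distinct values at a fixed point of $E$. Each of them agrees with the sum of the outputs on a neighborhood in $E$ of its chosen input, which proves the proposition.
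\end{proof}

\end{document}
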